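\documentclass[review]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algtext*{EndFor}
\algtext*{EndFunction}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}
\title{Near-Linear Time Approximation of the Normalized Mutual Information (nMI) Dissimilarity Measure for Template Matching with Any Binning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized unexplained variance (nUV) and the normalized mutual information (nMI) measure how much uncertainty a template leaves in a window, one by variance and the other by entropy. A major argument for nUV is speed. For a signal of $N$ entries, a template of $d$ entries and $b$ bins, nUV needs about $b$ cross-correlations, while the known algorithms for nMI need $b^2$ cross-correlations or $Nd$ steps. We show that this gap is inherent in exact evaluation and that it shrinks to logarithmic factors under approximation. Our main result is a randomized algorithm which computes the conditional entropy and the nMI dissimilarity of all windows with relative error $\varepsilon$ in $O(\varepsilon^{-2}N\log^7N)$ time, for any binning, any template shape and any signal dimension. Mutual information itself is obtained with additive error $\varepsilon$ in near-linear time. Conversely, under the Orthogonal Vectors Hypothesis, neither of the two known exact running times can be improved by a polynomial factor.
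\end{abstract}

\begin{keyword}
dissimilarity\sep template matching\sep mutual information\sep matching by tone mapping\sep binning\sep fine-grained complexity
\MSC[2020] 68W20\sep 68W25\sep 68Q17\sep 68U10\sep 94A17
\end{keyword}

\end{frontmatter}

\section{Introduction}

Template matching locates a known pattern in a long signal or a large image by comparing it to every window. When the pattern and the signal come from different devices or lighting conditions, the intensities of the correct window are an unknown function (\emph{tone mapping}) of those of the template, and the dissimilarity measure has to ignore this function. Two families of measures are in common use. Both divide the intensities of the template into bins and quantify the uncertainty left in the window once the bin is known.

\emph{Variance-based measures.} The correlation ratio \cite{roche} and Matching by Tone Mapping (MTM) \cite{mtm} express uncertainty by variance. With $b$ bins, all windows of a signal of $N$ entries can be processed by about $b$ cross-correlations, in $O(bN\log N)$ time. Fazekas and Kov\'acs \cite{nuv} studied the choice of the bins and renamed the measure \emph{normalized unexplained variance} (nUV). They observed that it is the precise counterpart of the \emph{normalized mutual information} (nMI), and recommended it as an efficiently computable alternative wherever mutual information is used.

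\emph{Entropy-based measures.} Mutual information (MI) \cite{viola,maes} is the standard measure of multimodal registration. It detects any kind of dependence, but it is a function of the whole joint histogram of the template and the window. For a template of $d$ entries, building this histogram at every position takes $O(Nd)$ time. \"Ofverstedt, Lindblad and Sladoje \cite{cmif} obtain each entry of the histogram by one cross-correlation, in $O(b^2N\log N)$ time altogether. This made global MI matching feasible for coarse binnings. However, 8-bit images at full intensity resolution need $65536$ cross-correlations, and with the square root rule $b\approx\sqrt d$ the advantage over the direct method is lost.

This paper asks whether the analogy of \cite{nuv} extends to computation: is entropy inherently more expensive to match with than variance? We first review the related algorithms.

For the Hamming distance, which has no invariance, Karloff \cite{karloff} showed that all windows can be evaluated with relative error $\varepsilon$ by $\varepsilon^{-2}\log^{O(1)}N$ cross-correlations, whatever the number of symbols. The dependence on $\varepsilon$ has been improved several times, most recently in \cite{fkn,uznanski}. These results compare the symbols directly and do not allow an unknown tone mapping.

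Finding the windows that are \emph{exactly} tone-mapped copies of the template is known as \emph{function matching}. Amir, Aumann, Lewenstein and Porat \cite{function} solved it in randomized near-linear time. In terms of entropy, their algorithm decides whether the conditional entropy of the window is zero, without estimating it.

In the data stream model, the entropy of a single histogram can be estimated from a short linear sketch \cite{hno,clifford}, and MI can be estimated with additive error \cite{im}. Applied to a random sample of the bins, such sketches could also serve for an additive approximation in template matching. An additive error, however, cannot rank the best matches, whose conditional entropy is close to zero. For the relative error the streaming results are negative: neither MI nor conditional entropy can be approximated in small space \cite{im,ccm}. We avoid this obstacle by exploiting that the template is known in advance. To our knowledge, no near-linear time approximation with relative error was known for the conditional entropy of all windows.

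Our contributions are the following.
\begin{enumerate}
\item We approximate the conditional entropy and the nMI dissimilarity of all windows with relative error $\varepsilon$ in $O(\varepsilon^{-2}N\log^7N)$ time (Theorem \ref{th-main} and Corollary \ref{cor-measures}). The bound depends neither on the binning nor on the size and shape of the template. MI follows with additive error $\varepsilon$.
\item We prove that approximation is necessary. Under the Orthogonal Vectors Hypothesis, the exact running times $O(Nd)$ and $O(b^2N\log N)$ are both optimal up to subpolynomial factors (Theorem \ref{th-lower}). This separates exact nMI from exact nUV.
\item We show that the number of cross-correlations used by the algorithm is optimal up to logarithmic factors (Proposition \ref{st-sketch}).
\end{enumerate}

Section \ref{secintro} introduces the measures and states the problem. The algorithm is developed in Section \ref{secalg}, the lower bounds are given in Section \ref{seclower}, and Section \ref{secconc} concludes the paper. The longer proofs are placed in the appendices.

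\section{Brief Introduction to the nUV and nMI Measures and Problem Formulation}
\label{secintro}

In this section, we define the two measures, recall how they are evaluated, and explain why the usual way of approximating a variance does not work for entropy.

Vectors are set in boldface, while sets and tone mappings are calligraphic. For a tone mapping $\mathcal M$, the vector $\mathcal M[\mathbf w]$ has the coordinates $\mathcal M(\mathbf w_i)$. The signal $\mathbf x$ has $N$ entries. The template $\mathbf t$ has $d\ge2$ entries, located at distinct offsets $o_1,\dots,o_d\in\{0,\dots,N-1\}$, and the window $\mathbf w$ at position $s$ is given by $\mathbf w_i=\mathbf x_{s+o_i}$. Only positions where the template lies inside the signal are considered. By listing the entries of an array row by row, this setting covers images and volumes as well as templates of arbitrary shape. The template is called \emph{contiguous} if $o_i=i-1$.

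\subsection{The two measures}

We assume that the template has been binned, so that $\mathbf t_i\in\{1,\dots,b\}$ is the index of a bin and $b\le N$. The binning is arbitrary: it may be any of those examined in \cite{nuv}, or it may keep all intensities apart. Let $\mathcal I_k$ be the set of indices in bin $k$ and $\mathbf n_k=|\mathcal I_k|$. If $A$ is the orthogonal projection replacing each coordinate by the mean over its bin, then the piecewise constant nUV dissimilarity is
\begin{equation}
\label{eq-nuv}
D(\mathbf t,\mathbf w)=\frac{\Vert A\mathbf w-\mathbf w\Vert^2}{d\,\mathrm{var}(\mathbf w)}.
\end{equation}

For the entropy-based measures the signal is binned as well, once for all windows. Its entries then belong to $\{1,\dots,b\}$, and we call them \emph{tones}. The joint histogram $F_{kc}$ counts the indices $i\in\mathcal I_k$ with $\mathbf w_i=c$. Let $(t,w)$ be the pair $(\mathbf t_i,\mathbf w_i)$ at a uniformly random index. Its conditional entropy is $H(w|t)=Q/d$, where
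\begin{equation}
\label{eq-Q}
Q=\sum_{k,c:\,F_{kc}>0}F_{kc}\ln\frac{\mathbf n_k}{F_{kc}}.
\end{equation}
The mutual information is $I(t,w)=H(w)-H(w|t)$, and the counterpart of (\ref{eq-nuv}) identified in \cite{nuv} is the \emph{nMI dissimilarity}
\begin{equation}
\label{eq-nmi}
D_H(\mathbf t,\mathbf w)=1-\frac{I(t,w)}{H(w)}=\frac{H(w|t)}{H(w)}.
\end{equation}
We set $D_H=0$ for constant windows. The next lemma compares $Q$ to the number of entries that must be changed to make the window a tone-mapped copy of the template.

\begin{lemma} (On the relation of entropy to mismatches)
\label{lem-m}
Let $m=\sum_k(\mathbf n_k-\max_cF_{kc})$. Then $m\le Q$. In particular, either $\mathbf w=\mathcal M[\mathbf t]$ for some $\mathcal M$ and $Q=0$, or $Q\ge1$.
\end{lemma}
\begin{proof}
For a non-empty bin $k$, let $f=\max_cF_{kc}$. The contribution of the bin to (\ref{eq-Q}) is at least $\mathbf n_k\ln(\mathbf n_k/f)\ge\mathbf n_k-f$. If $m=0$, the window is constant on every bin and all terms of (\ref{eq-Q}) vanish.
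\end{proof}

\subsection{Evaluation by cross-correlations}

By a \emph{cross-correlation} we mean the computation of
\begin{equation}
\label{eq-cc}
\langle\mathbf u,\mathcal M[\mathbf w]\rangle=\sum_{i=1}^d\mathbf u_i\,\mathcal M(\mathbf x_{s+o_i})
\end{equation}
for all positions $s$, where $\mathbf u$ and $\mathcal M$ do not depend on $s$. We use the standard random access machine with words of $O(\log N)$ bits. If all numbers in (\ref{eq-cc}) are integers of size $N^{O(1)}$, the fast Fourier transform evaluates it exactly in $O(N\log N)$ time.

The exact value of (\ref{eq-nuv}) is determined by the sums of $\mathbf w$ over the bins and by $\Vert\mathbf w\Vert^2$, so $b+1$ cross-correlations suffice. For an approximation, a standard argument \cite{ams} removes the dependence on $b$. If $\mathbf g$ is a vector of independent random signs, then $\langle A\mathbf g-\mathbf g,\mathbf w\rangle^2$ has the mean $\Vert A\mathbf w-\mathbf w\Vert^2$, and its variance is at most twice the square of the mean. Hence $O(\varepsilon^{-2}\log N)$ cross-correlations give nUV with relative error $\varepsilon$.

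\subsection{Problem formulation}

The above argument needs a quadratic form, and (\ref{eq-Q}) is not one. Sampling the entries of the window does not give a relative error either. A single corrupted entry can raise $H(w|t)$ from $0$ to a positive value of at most $(1+\ln d)/d$, and a small sample misses that entry.

Our goal is to compute, for every window, a number $\hat H$ with
\begin{equation}
\label{eq-goal}
|\hat H-H(w|t)|\le\varepsilon H(w|t),
\end{equation}
using a number of cross-correlations which is polylogarithmic in $N$ for fixed $\varepsilon$. Throughout, $0<\varepsilon\le1/2$ and $1/\varepsilon\le N^{O(1)}$. \emph{With high probability} means with probability $1-O(N^{-2})$ over the random choices of the algorithm. No assumption is made on the template or the signal.

\section{The approximation technique}
\label{secalg}

In this section, we reduce the conditional entropy to cross-correlations in three steps. First, the bins are split at random into cells, and the entropy is expressed by the number of different tones in the cells. Second, this number is expressed by the probability of a single event. Third, the event is decided by six cross-correlations. We analyze one fixed window, but none of the random choices depends on it, so the same choices serve all windows. We use the parameters
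\begin{equation}
\label{eq-par}
\eta=\varepsilon/8,\qquad \ell=\ln(d/\eta^2),\qquad J=\lceil\log_2(8d/\eta)\rceil.
\end{equation}

\subsection{Random refinement of the binning}

\begin{definition} (Random refinement)
\label{def-refinement}
For a rate $\lambda>0$, let $q=1-e^{-\lambda}$ and $L=\max\{1,\lfloor1/\lambda\rfloor\}$. Independently of the others, every index receives one of the labels $1,\dots,L$, each with probability $q$, or stays unlabeled with probability $1-Lq$. A \emph{cell} is a non-empty set consisting of all indices with a given bin and a given label. For a cell $\mathcal G$, let $\Delta_{\mathcal G}$ be the number of different tones of $\mathbf w$ on $\mathcal G$. The cell is \emph{mixed} if $\Delta_{\mathcal G}\ge2$. The \emph{excess} of the window is
\begin{equation}
R=\sum_{\mathcal G}(\Delta_{\mathcal G}-1).
\end{equation}
\end{definition}

The definition is valid since $q\le\min\{1,\lambda\}$ implies $Lq\le1$. We also note that $\lambda L\ge1/2$.

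\begin{proposition} (On the conditional entropy as an average excess)
\label{st-refinement}
The function $r(\lambda)=\mathbb E[R\,|\,\lambda]/L$ satisfies
\begin{equation}
\label{eq-integral}
Q=\int_0^\infty\frac{r(\lambda)}{\lambda^2}\,\mathrm d\lambda.
\end{equation}
If $\ln\lambda$ is uniformly distributed on $[\ln(\eta/d),\ln(1/\eta)]$, then $X=\ell R/(\lambda L)$ satisfies
\begin{equation}
(1-2\eta)Q\le\mathbb EX\le Q,\qquad \mathbb EX^2\le2\ell Q^2.
\end{equation}
\end{proposition}
\begin{proof}
See \ref{proof-refinement}.
\end{proof}

As an illustration, let $\mathbf t=[1,1]^T$ and $\mathbf w=[1,2]^T$, so that $Q=2\ln2$. The excess is $1$ if the two indices get the same label and $0$ otherwise. Thus $r(\lambda)=(1-e^{-\lambda})^2$, and the integral (\ref{eq-integral}) is indeed $2\ln2$.

Expressing entropy by the number of distinct values in samples of growing size is a known idea in ecology \cite{chao}, and Cohen \cite{cohen} reduced concave functions of frequencies to distinct counts in a similar way. The point of the present form is that cells with a single tone contribute nothing. The well-matched part of the window therefore adds no variance, which makes a relative error possible.

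\subsection{Estimation of the excess by random tone mappings}

We now fix the refinement. Estimating $R$ resembles counting the edges of a bipartite graph, here between mixed cells and tones, by asking whether two sets of vertices are joined by an edge \cite{beame}. Addanki, McGregor and Musco \cite{addanki} solved that problem with $\varepsilon^{-5}\log^{O(1)}N$ queries fixed in advance. We use a direct estimator suited to cross-correlations, based on subsampling at geometric rates as in \cite{fm}.

For a set $\mathcal B$ of tones, let $\mathcal M_{\mathcal B}$ be the tone mapping which keeps the tones in $\mathcal B$ and sends all others to $0$. Let $\mathcal A(\mathcal B)$ be the set of cells on which $\mathcal M_{\mathcal B}[\mathbf w]$ is not constant. Since tones are positive,
\begin{equation}
\label{eq-A}
\mathcal A(\mathcal B)=\{\mathcal G:\ \mathcal G\text{ is mixed and contains a tone from }\mathcal B\}.
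\end{equation}
A \emph{random subset of rate} $\beta$ contains each element independently with probability $1-e^{-\beta}$. For $\beta=\infty$ it is the whole set.

\begin{definition} (The trial event)
\label{def-event}
Let $\Lambda=\{2^j:\ j\in\mathbb Z,\ -J\le j<J\}$. Draw $\alpha\in\Lambda$ and $\beta\in\Lambda\cup\{\infty\}$ uniformly and independently. Given these, draw two sets of tones $\mathcal B_1,\mathcal B_2$ of rate $\beta$ and two sets of cells $\mathcal U,\mathcal V$ of rate $\alpha$, all four independently. With $\mathcal A_h=\mathcal A(\mathcal B_h)$, let $\mathcal E$ be the event that
\begin{enumerate}
\item[(i)] $\mathcal A_1\cap\mathcal U$ and $\mathcal A_2\cap\mathcal U$ both consist of the same single cell, and
\item[(ii)] $(\mathcal A_1\cup\mathcal A_2)\cap\mathcal V$ is not empty.
\end{enumerate}
With $\omega(\beta)=1/(2\beta)$ for $\beta\in\Lambda$ and $\omega(\infty)=-1$, define
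\begin{equation}
\label{eq-T}
T=\frac{2J(2J+1)\,\omega(\beta)}{e^\alpha-1}\,\mathbf 1_{\mathcal E}.
\end{equation}
\end{definition}

\begin{proposition} (On the estimation of the excess)
\label{st-excess}
For every fixed refinement,
\begin{equation}
|\mathbb ET-R|\le\eta R,\qquad \mathbb ET^2\le(2J+1)^4R^2.
\end{equation}
\end{proposition}
\begin{proof}
See \ref{proof-excess}.
\end{proof}

The use of two tone mappings is the key to the second bound. Many cells may share the same tone, and then $|\mathcal A_1|$ is rarely non-zero but very large when it is. The second moment of $T$, however, is governed by $|\mathcal A_1\cap\mathcal A_2|\,|\mathcal A_1\cup\mathcal A_2|$. This is at most $|\mathcal A_1|\,|\mathcal A_2|$, a product of two \emph{independent} variables, so only the mean of $|\mathcal A_1|$ matters.

\subsection{Linearization of the trial event}

Number the cells as $\mathcal G_1,\mathcal G_2,\dots$, identify each cell with its number $g$, and choose a leading index in every cell. Let $P$ be a positive integer. For $h=1,2$, draw the coefficients $\rho^{(h)}_i$ of the non-leading indices independently and uniformly from $\{1,\dots,P\}$. Set the coefficient of each leading index so that the coefficients of its cell sum to zero. Define
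\begin{equation}
y^{(h)}_g=\sum_{i\in\mathcal G_g}\rho^{(h)}_i\mathcal M_{\mathcal B_h}(\mathbf w_i)
\end{equation}
and the six numbers
\begin{equation}
\label{eq-z}
z_h=\sum_{g\in\mathcal U}y^{(h)}_g,\qquad z_h'=\sum_{g\in\mathcal U}g\,y^{(h)}_g,\qquad z_h''=\sum_{g\in\mathcal V}y^{(h)}_g\qquad(h=1,2).
\end{equation}
Each of them has the form (\ref{eq-cc}). Coefficients that cancel on constant cells are the idea behind randomized function matching \cite{function}, and weighting by $g$ is the usual way to recognize a vector with a single non-zero coordinate \cite{cormode}.

\begin{proposition} (On deciding the event by cross-correlations)
\label{st-test}
Fix the refinement and the sets of Definition \ref{def-event}. With probability at least $1-6/P$, the event $\mathcal E$ holds if and only if
\begin{equation}
\label{eq-test}
z_1z_2\neq0,\qquad z_1'z_2=z_1z_2'\qquad\text{and}\qquad(z_1'',z_2'')\neq(0,0).
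\end{equation}
If $Q=0$, then (\ref{eq-test}) never holds.
\end{proposition}
\begin{proof}
See \ref{proof-test}.
\end{proof}

\subsection{The algorithm and its analysis}

Algorithm \ref{alg1} combines the three steps and takes a median of means of independent trials.

\begin{algorithm}[t]
\caption{Approximation of the conditional entropy of all windows. The parameters $\eta$, $\ell$ and $J$ are given by (\ref{eq-par}).}
\label{alg1}
\begin{footnotesize}
\begin{algorithmic}[1]
\Function{Trial}{$\mathbf t$, $\mathbf x$, $P$}
\State Draw $\ln\lambda$ uniformly from $[\ln(\eta/d),\ln(1/\eta)]$.
\State Draw a refinement of rate $\lambda$ (Definition \ref{def-refinement}).
\State Draw $\alpha,\beta,\mathcal B_1,\mathcal B_2,\mathcal U,\mathcal V$ (Definition \ref{def-event}) and the coefficients $\rho_i^{(h)}$.
\State Compute the numbers (\ref{eq-z}) for all positions by six cross-correlations.
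\State $\mathit{weight}\gets 2J(2J+1)\,\ell\,\omega(\beta)\,/\,\big(\lambda L(e^\alpha-1)\big)$
\State \Return the array equal to $\mathit{weight}$ where (\ref{eq-test}) holds, and to $0$ elsewhere
\EndFunction
\Statex
\Function{ConditionalEntropy}{$\mathbf t$, $\mathbf x$, $\varepsilon$}
\State $\nu\gets\lceil64\,\ell(2J+1)^4/\varepsilon^2\rceil$, \quad $\mu\gets2\lceil6\ln N\rceil+1$, \quad $P\gets\mu\nu N^3$
\For{$j\gets1$ to $\mu$}
\State $\mathbf a^{(j)}\gets$ the mean of $\nu$ independent calls of \Call{Trial}{$\mathbf t$, $\mathbf x$, $P$}
\EndFor
\State \Return the coordinate-wise median of $\mathbf a^{(1)},\dots,\mathbf a^{(\mu)}$, divided by $d$
\EndFunction
\end{algorithmic}
\end{footnotesize}
\end{algorithm}

\begin{theorem} (On the near-linear time approximation of the conditional entropy)
\label{th-main}
For every template, signal and binning, the output of Algorithm \ref{alg1} satisfies
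\begin{equation}
|\hat H-H(w|t)|\le\varepsilon H(w|t)
\end{equation}
for all windows simultaneously, with high probability. The algorithm uses $O(\varepsilon^{-2}\log^6N)$ cross-correlations and runs in $O(\varepsilon^{-2}N\log^7N)$ time.
\end{theorem}
\begin{proof}
If $Q=0$ for a window, every trial returns $0$ there by Proposition \ref{st-test}. Consider a window with $Q>0$. Then $Q\ge1$ by Lemma \ref{lem-m}.

Suppose first that the trials use the event $\mathcal E$ in place of the test (\ref{eq-test}). A trial then returns $Y=\ell T/(\lambda L)$. Conditioning on $\lambda$ and the refinement, Proposition \ref{st-excess} gives $|\mathbb EY-\mathbb EX|\le\eta\,\mathbb EX$ and $\mathbb EY^2\le(2J+1)^4\,\mathbb EX^2$. By Proposition \ref{st-refinement},
\begin{equation}
|\mathbb EY-Q|\le3\eta Q,\qquad\mathbb EY^2\le2\ell(2J+1)^4Q^2.
\end{equation}
By Chebyshev's inequality, the mean of $\nu$ trials differs from $\mathbb EY$ by more than $\varepsilon Q/2$ with probability at most $1/8$. By Hoeffding's inequality, the median of $\mu$ such means does so with probability at most $e^{-2\mu(3/8)^2}\le N^{-3}$. Hence, with probability at least $1-N^{-2}$, the median is within $7\varepsilon Q/8$ of $Q$ for all windows.

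By Proposition \ref{st-test}, the test agrees with $\mathcal E$ in all $\mu\nu$ trials and at all positions, except with probability $6\mu\nu N/P=6N^{-2}$.

Real numbers occur only in the weights and in the thresholds of the discrete random choices. There are $N^{O(1)}$ such thresholds, including the jumps of $L$ as a function of $\lambda$. Thus, with a sufficient precision of $O(\log N)$ bits, all discrete choices can be coupled to coincide with the ideal ones with high probability. The weights have size $N^{O(1)}$, so the same precision keeps the effect of rounding on $d\hat H$ below $\varepsilon/8\le\varepsilon Q/8$. This proves the error bound.

Finally, $\ell$ and $J$ are $O(\log N)$, so there are $\mu\nu=O(\varepsilon^{-2}\log^6N)$ trials. A trial forms the cells by sorting, draws $O(N)$ random numbers, and performs six cross-correlations of integers of size $N^{O(1)}$. This takes $O(N\log N)$ time.
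\end{proof}

The theorem carries over to the measures used in practice. The third item below concerns the \emph{variation of information} $V=H(w|t)+H(t|w)$, a metric on partitions \cite{meila}. The fourth covers the masks and partial overlaps treated in \cite{cmif}.

\begin{corollary} (On the approximation of nMI and MI)
\label{cor-measures}
With high probability, the following can be computed for all windows.
\begin{enumerate}
\item The nMI dissimilarity $D_H$ with relative error $\varepsilon$, in $O(\varepsilon^{-2}N\log^7N)$ time.
\item The mutual information with additive error $\varepsilon$, in $O(\varepsilon^{-2}N\log^9N)$ time.
\item For contiguous templates, the variation of information with relative error $\varepsilon$, in $O(\varepsilon^{-2}N\log^7N)$ time.
\item If some entries of the signal are missing, the mutual information over the available entries of the window with additive error $\varepsilon/\pi$, where $\pi>0$ is their proportion in the window, in $O(\varepsilon^{-2}N\log^9N)$ time.
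\end{enumerate}
\end{corollary}
\begin{proof}
For a template with a single bin, Theorem \ref{th-main} approximates $H(w)$. For the first item, compute $H(w|t)$ and $H(w)$ with relative error $\varepsilon/3$ and divide. Both entropies are at most $\ln d$, so for the second item, compute them with relative error $\varepsilon/(2\ln d)$ and subtract.

For a contiguous template, $H(w)$ is obtained to any precision $N^{-O(1)}$ by sliding the histogram of the window along the signal. We have $V=2H(w|t)+H(t)-H(w)$ and $H(w|t)\le V$, so the relative error $\varepsilon/4$ in $H(w|t)$ causes an error of at most $\varepsilon V/2$. A non-zero $V$ is at least $1/d$ by Lemma \ref{lem-m}, so rounding errors are harmless and the value $0$ can be recognized.

For the last item, give the missing entries a new tone, and let $v\in\{0,1\}$ indicate that an entry is available. Then $v$ is a function of $w$, and $w$ is constant when $v=0$. The chain rule gives $I(t,w)=I(t,v)+\pi I(t,w\,|\,v=1)$. Apply the second item with $\varepsilon/2$ to $I(t,w)$ and to $I(t,v)$, and compute $\pi$ by one cross-correlation.
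\end{proof}

In particular, the window with the smallest estimate of $D_H$ is within the factor $(1+\varepsilon)/(1-\varepsilon)$ of the best window, however good the best match is.

\section{Lower Bounds}
\label{seclower}

In this section, we show that the error $\varepsilon$ cannot be removed from Theorem \ref{th-main}, and that the factor $\varepsilon^{-2}$ cannot be removed from the number of cross-correlations.

\subsection{Exact evaluation}

In the \emph{Orthogonal Vectors} problem, two lists of $n$ vectors from $\{0,1\}^p$ are given, with $p=\lceil\log_2^2n\rceil$. The question is whether some vector of the first list is orthogonal to some vector of the second. The \emph{Orthogonal Vectors Hypothesis} states that for no constant $\delta>0$ can a randomized algorithm decide this in $O(n^{2-\delta})$ time. It is implied by the randomized Strong Exponential Time Hypothesis \cite{williams}.

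\begin{theorem} (On the cost of exact evaluation)
\label{th-lower}
Assume the Orthogonal Vectors Hypothesis, and let $\delta,\gamma\in(0,1)$ be constants. No randomized algorithm computes $H(w|t)$ for all windows with additive error $\varepsilon$ and success probability $2/3$ in time
\begin{equation}
\label{eq-forbidden}
N\left(d+b^2+1/\varepsilon\right)^{1-\delta}\log^{O(1)}N,
\end{equation}
even for contiguous templates with $d\le N^\gamma$. The same holds for $I(t,w)$ and for $D_H$, and also with relative in place of additive error.
\end{theorem}
\begin{proof}
See \ref{proof-lower}.
\end{proof}

Each term in (\ref{eq-forbidden}) has its own consequence. Exact evaluation is impossible in $O(Nd^{1-\delta})$ time, so the direct method is essentially optimal in terms of $d$. It is impossible in $b^{2-\delta}N\log^{O(1)}N$ time, so the method of \cite{cmif} is essentially optimal in terms of $b$, whereas nUV needs only $O(bN\log N)$ time. Finally, the running time of an approximation which is near-linear in $N$ must grow at least almost linearly in $1/\varepsilon$.

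The proof cancels the unwanted terms of the entropy by a finite difference of high order. Related reductions are known for kernel sums \cite{bis,alman}. The argument does not apply to the unexplained variance, since the high-order differences of a quadratic function vanish.

\subsection{A note on the number of cross-correlations}

The next statement is unconditional. It uses the \emph{Gap-Hamming} theorem \cite{gaphamming}: if two parties with shared randomness each hold a vector in $\{0,1\}^n$, they must exchange $\Omega(n)$ bits to decide with probability $2/3$ whether the Hamming distance is at least $n/2+\sqrt n$ or at most $n/2-\sqrt n$.

\begin{proposition} (On the optimality of the number of cross-correlations)
\label{st-sketch}
Let $d\ge2\varepsilon^{-2}$. Suppose that a randomized method sees the window only through $K$ numbers of the form (\ref{eq-cc}), whose coefficients and tone mappings are chosen independently of the window and take integer values of size $d^{O(1)}$. If it achieves (\ref{eq-goal}) with probability $2/3$ for every template and window, then $K=\Omega(\varepsilon^{-2}/\log d)$.
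\end{proposition}
\begin{proof}
Let $n=\lfloor\varepsilon^{-2}\rfloor$. Take a template with $n$ bins of size two, and put every other index in a bin of its own, with a fixed tone in the window. The first party supplies the first tone of each pair and the second party supplies the second. Then $Q$ is $2\ln2$ times the Hamming distance of their vectors, and a relative error $\varepsilon\le1/\sqrt n$ separates the two cases. The first party can send its share of the $K$ sums in $O(K\log d)$ bits, and the second party can complete them. Hence $K\log d=\Omega(n)$.
\end{proof}

\section{Conclusions}
\label{secconc}

We have compared the computational costs of the two analogous dissimilarity measures nUV and nMI. For exact evaluation, the advantage of nUV is real: it needs time linear in the number of bins, while by Theorem \ref{th-lower} nMI needs essentially quadratic time under the Orthogonal Vectors Hypothesis. For approximate evaluation, Theorem \ref{th-main} reduces the advantage to logarithmic factors. Both measures can be computed for all windows with relative error $\varepsilon$ in $\varepsilon^{-2}N\log^{O(1)}N$ time, so in the asymptotic sense the cost of matching places no restriction on the binning.

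The results are theoretical. The logarithmic factors of Algorithm \ref{alg1} are large, and we do not claim that it is faster than \cite{cmif} at present image sizes. Two questions remain open. The first is the exponent of $1/\varepsilon$ in the running time, which our results place between $1$ and $2$. The second is whether a relative error can also be achieved in near-linear time for $I(t,w)$ and for the reversed entropy $H(t|w)$, for which we obtain only an additive error.

\appendix

\section{Proof of Proposition \ref{st-refinement}}
\label{proof-refinement}
\begin{proof}
Fix a bin $k$ and a label. Each index of $\mathcal I_k$ receives this label independently with probability $q=1-e^{-\lambda}$. Among the indices that receive it, the tone $c$ occurs with probability $1-e^{-\lambda F_{kc}}$, and there is at least one such index with probability $1-e^{-\lambda\mathbf n_k}$. Summing over the bins and the $L$ labels,
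\begin{equation}
r(\lambda)=\sum_k\Big[\sum_c\big(1-e^{-\lambda F_{kc}}\big)-\big(1-e^{-\lambda\mathbf n_k}\big)\Big].
\end{equation}
Since $\sum_cF_{kc}=\mathbf n_k$, we have $r(\lambda)=O(\lambda^2)$ as $\lambda\to0$, and $r$ is bounded. Integration by parts and Frullani's integral give
\begin{equation}
\int_0^\infty\frac{r(\lambda)}{\lambda^2}\,\mathrm d\lambda=\int_0^\infty\frac{r'(\lambda)}{\lambda}\,\mathrm d\lambda=\sum_{k,c:\,F_{kc}>0}F_{kc}\int_0^\infty\frac{e^{-\lambda F_{kc}}-e^{-\lambda\mathbf n_k}}{\lambda}\,\mathrm d\lambda=Q.
\end{equation}

Next, choose a most frequent tone in every bin, and call the indices with any other tone \emph{outliers}. There are $m$ outliers, with $m$ as in Lemma \ref{lem-m}. A cell $\mathcal G$ contains at least $\Delta_{\mathcal G}-1$ of them. Therefore
\begin{equation}
\label{eq-Rm}
0\le R\le m,\qquad\text{and so}\qquad 0\le r(\lambda)\le m.
\end{equation}
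A mixed cell has at least two elements, so $R$ is also at most the number of pairs $(i,j)$ in which $i$ is an outlier and $j\neq i$ lies in the same cell. There are at most $md$ candidate pairs, and each has probability at most $Lq^2\le L\lambda^2$. Hence $r(\lambda)\le md\lambda^2$. The two bounds on $r$ imply
\begin{equation}
\int_0^{\eta/d}\frac{r(\lambda)}{\lambda^2}\,\mathrm d\lambda\le\eta m,\qquad\int_{1/\eta}^\infty\frac{r(\lambda)}{\lambda^2}\,\mathrm d\lambda\le\eta m.
\end{equation}
The density of $\lambda$ on $[\eta/d,1/\eta]$ is $1/(\ell\lambda)$, so $\mathbb EX=\int_{\eta/d}^{1/\eta}r(\lambda)\lambda^{-2}\,\mathrm d\lambda$. As $m\le Q$, this lies between $(1-2\eta)Q$ and $Q$. Finally, (\ref{eq-Rm}) and $\lambda L\ge1/2$ give $0\le X\le2\ell Q$. Thus $\mathbb EX^2\le2\ell Q\,\mathbb EX\le2\ell Q^2$.
\end{proof}

\section{Proof of Proposition \ref{st-excess}}
\label{proof-excess}
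\begin{proof}
Let $Z$ be the number of mixed cells, and let $\Sigma$ be the sum of $\Delta_{\mathcal G}$ over them. Since $\Delta_{\mathcal G}\ge2$ for these cells,
\begin{equation}
\label{eq-SZ}
R=\Sigma-Z,\qquad Z\le R,\qquad\Sigma\le2R.
\end{equation}
Put $C=|\mathcal A_1\cap\mathcal A_2|$, $W=|\mathcal A_1\cup\mathcal A_2|\le d$ and $\vartheta=2^{-J}(d+1)$. We write $\mathbb E_\beta$ for the expectation over $\mathcal B_1$ and $\mathcal B_2$ at a given $\beta$.

\emph{The probability of the event.} Condition (i) says that $\mathcal U$ contains exactly one of the $W$ cells of the union, and that this cell is one of the $C$ cells of the intersection. Its probability is $C(1-e^{-\alpha})e^{-\alpha(W-1)}$. Condition (ii) is independent of it and has probability $1-e^{-\alpha W}$. Therefore
\begin{equation}
\label{eq-prob}
\mathbb P(\mathcal E\,|\,\alpha,\mathcal B_1,\mathcal B_2)=C\,(e^\alpha-1)\,e^{-\alpha W}\big(1-e^{-\alpha W}\big).
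\end{equation}

\emph{The mean.} By (\ref{eq-T}) and (\ref{eq-prob}),
\begin{equation}
\label{eq-mean}
\mathbb ET=\sum_{\beta\in\Lambda\cup\{\infty\}}\omega(\beta)\,\mathbb E_\beta\Big[C\sum_{\alpha\in\Lambda}\big(e^{-\alpha W}-e^{-2\alpha W}\big)\Big].
\end{equation}
The inner sum telescopes to $e^{-2^{-J}W}-e^{-2^JW}$. If $C>0$, then $1\le W\le d$, and this value lies in $[1-\vartheta,1]$.

By (\ref{eq-A}), a mixed cell with $\Delta$ tones belongs to both $\mathcal A_1$ and $\mathcal A_2$ with probability $(1-e^{-\beta\Delta})^2$. The function $f(\beta)=(1-e^{-\beta\Delta})/\beta$ satisfies
\begin{equation}
f(\beta)-f(2\beta)=\frac{(1-e^{-\beta\Delta})^2}{2\beta}.
\end{equation}
So the contribution of this cell to $\sum_{\beta\in\Lambda}\omega(\beta)\mathbb E_\beta C$ telescopes to $f(2^{-J})-f(2^J)$. As $2\le\Delta\le d$, we have $\Delta(1-2^{-J}d/2)\le f(2^{-J})\le\Delta$ and $0\le f(2^J)\le2^{-J}\Delta/2$. Summing over the mixed cells,
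\begin{equation}
\label{eq-Sigma}
(1-\vartheta/2)\,\Sigma\le\sum_{\beta\in\Lambda}\omega(\beta)\,\mathbb E_\beta C\le\Sigma.
\end{equation}
For $\beta=\infty$ we have $C=Z$ and $\omega(\infty)=-1$. Consequently, replacing the inner sum of (\ref{eq-mean}) by $1$ changes (\ref{eq-mean}) by at most $\vartheta(\Sigma+Z)$, and the resulting value is within $\vartheta\Sigma/2$ of $\Sigma-Z$. By (\ref{eq-SZ}) and the choice of $J$,
\begin{equation}
|\mathbb ET-R|\le4\vartheta R\le8d\,2^{-J}R\le\eta R.
\end{equation}

\emph{The second moment.} Using (\ref{eq-prob}) and $1-e^{-\alpha W}\le\alpha W\le(e^\alpha-1)W$,
\begin{align}
\mathbb ET^2&=2J(2J+1)\sum_{\beta\in\Lambda\cup\{\infty\}}\omega(\beta)^2\,\mathbb E_\beta\Big[C\sum_{\alpha\in\Lambda}\frac{e^{-\alpha W}(1-e^{-\alpha W})}{e^\alpha-1}\Big]\nonumber\\
&\le(2J)^2(2J+1)\sum_{\beta\in\Lambda\cup\{\infty\}}\omega(\beta)^2\,\mathbb E_\beta[CW].
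\label{eq-second}
\end{align}
Since $W=|\mathcal A_1|+|\mathcal A_2|-C$, we have
\begin{equation}
|\mathcal A_1|\,|\mathcal A_2|-CW=(|\mathcal A_1|-C)(|\mathcal A_2|-C)\ge0.
\end{equation}
For a given $\beta$, the sets $\mathcal A_1$ and $\mathcal A_2$ are independent and identically distributed, so $\mathbb E_\beta[CW]\le(\mathbb E_\beta|\mathcal A_1|)^2$. For finite $\beta$,
\begin{equation}
\mathbb E_\beta|\mathcal A_1|=\sum_{\mathcal G\text{ mixed}}\big(1-e^{-\beta\Delta_{\mathcal G}}\big)\le\beta\Sigma\le2\beta R,
\end{equation}
while $|\mathcal A_1|=Z\le R$ for $\beta=\infty$. Thus each of the $2J+1$ terms of the sum in (\ref{eq-second}) is at most $R^2$, and the claim follows.
\end{proof}

\section{Proof of Proposition \ref{st-test}}
\label{proof-test}
\begin{proof}
Regard the coefficients of the non-leading indices as variables. If $i_g$ is the leading index of $\mathcal G_g$, then
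\begin{equation}
y_g^{(h)}=\sum_{i\in\mathcal G_g\setminus\{i_g\}}\rho_i^{(h)}\big(\mathcal M_{\mathcal B_h}(\mathbf w_i)-\mathcal M_{\mathcal B_h}(\mathbf w_{i_g})\big).
\end{equation}
This linear form is non-zero exactly when $g\in\mathcal A_h$, and the forms of different pairs $(g,h)$ have no variable in common. Hence $z_h$ is a non-zero polynomial exactly when $\mathcal A_h\cap\mathcal U\neq\emptyset$, and $z_h''$ is a non-zero polynomial exactly when $\mathcal A_h\cap\mathcal V\neq\emptyset$. Furthermore,
\begin{equation}
z_1'z_2-z_1z_2'=\sum_{g,g'\in\mathcal U}(g-g')\,y_g^{(1)}y_{g'}^{(2)},
\end{equation}
and no two terms of this sum share a monomial. It is therefore the zero polynomial exactly when there are no $g\in\mathcal A_1\cap\mathcal U$ and $g'\in\mathcal A_2\cap\mathcal U$ with $g\neq g'$. For two non-empty sets, this means that both consist of the same single cell. So (\ref{eq-test}), read as a statement on polynomials, is equivalent to $\mathcal E$.

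By the Schwartz--Zippel lemma \cite{schwartz}, a non-zero polynomial of degree $j$ vanishes with probability at most $j/P$ when its variables are drawn independently and uniformly from $\{1,\dots,P\}$. The test involves four linear polynomials and one quadratic polynomial, which gives the bound $6/P$. If $Q=0$, no cell is mixed, and $z_1$ vanishes identically.
\end{proof}

\section{Proof of Theorem \ref{th-lower}}
\label{proof-lower}
\begin{proof}
Suppose that there is an algorithm for $H(w|t)$ with the running time (\ref{eq-forbidden}). We use it to solve an Orthogonal Vectors instance with $n$ large. Let
\begin{equation}
\tau=1+\lceil4/\delta\rceil,\quad B=\lceil n^{\gamma/4}\rceil,\quad K=B^2,\quad\kappa=\big\lceil(\tau+1)(4K)^{1/(\tau-1)}\big\rceil.
\end{equation}
Split the first list into $\lceil n/K\rceil$ groups of $K$ vectors, repeating a vector to fill the last group. The groups are treated separately, and we denote the current one by $\mathbf u^{(0)},\dots,\mathbf u^{(K-1)}$. Write the second list as $\mathbf v^{(0)},\dots,\mathbf v^{(n-1)}$, and continue it periodically up to $\mathbf v^{(n+K-1)}$.

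\emph{The templates and signals.} For each $j\in\{0,\dots,\tau\}$ we build one instance. The \emph{block} of a vector is obtained by repeating each of its coordinates $\kappa$ times and appending $j+1$ ones. The template is the concatenation of the blocks of $\mathbf u^{(0)},\dots,\mathbf u^{(K-1)}$, where a bit $\sigma$ in block $i$ is assigned to the bin $(\lfloor i/B\rfloor,\sigma)$. The signal is the concatenation of the blocks of $\mathbf v^{(0)},\dots,\mathbf v^{(n+K-1)}$, where a bit $\sigma$ in block $a$ gets the tone $(a\bmod B,\sigma)$. Then
\begin{equation}
b=2B,\qquad d=O(K\kappa p),\qquad n\le N=O(n\kappa p).
\end{equation}
Since $K=\Theta(n^{\gamma/2})$ and $\kappa=O(K^{\delta/4})$, we have $d\le N^\gamma$ for large $n$.

For $0\le a<n$, consider the window starting at block $a$. Block $i$ of the template faces the block of $\mathbf v^{(a+i)}$, and the map $i\mapsto(\lfloor i/B\rfloor,(a+i)\bmod B)$ is injective on $\{0,\dots,K-1\}$. So every block contributes to four entries of the joint histogram, one for each pair of bits, and no other block contributes to these. The entry of the bits $(1,1)$ equals $\kappa\langle\mathbf u^{(i)},\mathbf v^{(a+i)}\rangle+j+1$. The other three entries do not depend on $j$.

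\emph{Isolating the orthogonal pairs.} Let $\varphi(z)=z\ln z$, with $\varphi(0)=0$. For this window of instance $j$, put
\begin{equation}
\Phi_j(a)=\sum_{k,c}\varphi(F_{kc})=\sum_k\varphi(\mathbf n_k)-dH(w|t).
\end{equation}
The sum over the bins on the right is known from the template. In the finite difference of order $\tau$, the entries that do not depend on $j$ cancel:
\begin{equation}
\Psi(a)=\sum_{j=0}^\tau(-1)^j\binom\tau j\Phi_j(a)=\sum_{i=0}^{K-1}\psi\big(\kappa\langle\mathbf u^{(i)},\mathbf v^{(a+i)}\rangle\big),
\end{equation}
where $\psi(z)=\sum_{j=0}^\tau(-1)^j\binom\tau j\varphi(z+j+1)$. By the mean value theorem for finite differences, for every $z\ge0$ there is a $\xi\in[z+1,z+\tau+1]$ with
\begin{equation}
\psi(z)=(-1)^\tau\varphi^{(\tau)}(\xi)=\frac{(\tau-2)!}{\xi^{\tau-1}}.
\end{equation}
Let $\theta=(\tau-2)!/(\tau+1)^{\tau-1}$, which is a constant. Then $\psi$ is positive, $\psi(0)\ge\theta$, and by the choice of $\kappa$, $\psi(z)\le\theta/(4K)$ for $z\ge\kappa$. Hence $\Psi(a)\ge\theta$ if one of the $K$ aligned pairs is orthogonal, and $\Psi(a)\le\theta/4$ otherwise.

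Run the algorithm on the $\tau+1$ instances with $\varepsilon=\theta\,2^{-\tau-3}/d$. Allowing for rounding, this gives each $\Phi_j(a)$ with error at most $\theta\,2^{-\tau-2}$. It therefore gives $\Psi(a)$ with error at most $\theta/4$, which separates the two cases. Every vector of the group is aligned with every vector of the second list for some $a<n$. Thus we learn whether the group takes part in an orthogonal pair.

\emph{The running time.} Repeating each call $O(\log n)$ times and taking coordinate-wise medians makes all calls correct with probability at least $2/3$. In every call, $d+b^2+1/\varepsilon=O(K\kappa p)$. Up to a factor $\log^{O(1)}n$, the total time, including the construction of the instances, is
\begin{equation}
\frac nK\cdot n\kappa\cdot(K\kappa)^{1-\delta}\le n^2\kappa^2K^{-\delta}=O\big(n^2K^{-\delta/2}\big)=O\big(n^{2-\gamma\delta/4}\big).
\end{equation}
This contradicts the hypothesis.

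\emph{The other measures.} The templates are contiguous, so $H(w)$ can be computed for all windows to any precision $N^{-O(1)}$ by sliding the histogram, and $H(w)\le\ln d$. An additive or relative error $\varepsilon$ in any of $H(w|t)$, $I(t,w)$ and $D_H$ therefore yields $H(w|t)$ with additive error $O(\varepsilon\log d)$. The additional logarithmic factor does not affect the argument.
\end{proof}

\end{document}
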